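# Subtrajectory Clustering: Precision and Exact Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the subtrajectory-clustering model of Agarwal et al. (PODS 2018), each cluster is represented by a *pathlet*, which may be any sequence of points. They proved the problem NP-hard. They left open whether optimal pathlets have polynomial bit length, and whether the problem is in NP.

We study both questions for planar trajectories under the discrete Fréchet distance, with the weights of the objective given as input. We construct yes-instances with $m$ points in which every witness, and hence every optimal clustering, needs $2^{\Omega(m)}$ bits when written with fractions or explicit algebraic numbers. We then show that the decision problem is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$, where PosSLP asks for the sign of an integer given by an arithmetic circuit. Thus subtrajectory clustering is in NP if and only if PosSLP is.

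Both lower bounds hold for $20$-packed trajectories with polynomially bounded integer coordinates. The same results hold for the discrete Fréchet median of planar curves.

**KEYWORDS:** Subtrajectory clustering; Fréchet median; bit complexity; PosSLP

## 1 INTRODUCTION

A collection of trajectories can be summarized by a dictionary of the routes they share. Agarwal et al. [1] turned the choice of this dictionary into an optimization problem. Their objective charges for the number of pathlets, for uncovered trajectory points, and for the Fréchet distances between pathlets and the subtrajectories they represent.

Their hardness result stops short of a completeness theorem. In footnote 6 of [1], they explain that they cannot place the problem in NP because they have no polynomial bound on the description of optimal pathlets. One might expect this to be a technicality. Once we decide which trajectory points are matched to which pathlet vertices, the rest is a convex problem about distances in the plane, and it can be solved efficiently to polynomially many digits.

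This paper shows that polynomially many digits are not enough, and identifies the class for which the problem is complete.

### 1.1 Our Contributions

All results concern the Euclidean plane and the discrete Fréchet distance, with the three weights of the objective given as input. Let $m$ be the total number of trajectory points. In the lower bounds, all input numbers are integers of absolute value $m^{O(1)}$, every trajectory is $20$-packed, and all but one have at most 11 points. Trajectories may share or revisit points.

**Precision.** We construct instances whose optimum lies below an integer $k$ by a positive amount of at most $2^{-2^{\Omega(m)}}$ (Theorem 4.2). Every clustering of cost at most $k$ has a coordinate that needs $2^{\Omega(m)}$ bits, either as a fraction or as a root of an integer polynomial given by its full list of coefficients. This is unconditional, and it answers the bit-length question of [1] in the negative. The exponent is optimal up to a constant factor.

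**Hardness.** Long pathlets do not exclude other kinds of certificates. We prove that subtrajectory clustering is hard for $\mathrm{NP}^{\mathrm{PosSLP}}$ under polynomial-time many-one reductions (Theorem 5.4).

The main difficulty is that the optimum must be compared with a *short* threshold. A geometric simulation of a circuit normally contributes irrational costs that are much larger than the signal carrying its answer. We use chains of hyperbolas whose costs telescope exactly. These chains supply doubly exponentially small constants, and the rest of the simulation costs nothing when the answer is yes.

**Membership.** We show that the problem lies in $\mathrm{NP}^{\mathrm{PosSLP}}$, by describing sufficiently accurate pathlets with small arithmetic circuits. The problem is therefore complete for this class (Theorem 6.4). The NP-hardness theorem of [1] can be improved to NP-completeness exactly when PosSLP is in NP.

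### 1.2 Prior Work

Later work on subtrajectory clustering has focused on approximation and running time; see, e.g., [2, 9, 14]. The closest result on exact complexity is due to Buchin, Driemel and Struijs [6], who showed that the Fréchet median problem is NP-complete for curves on a line. Our results locate the discrete version of this problem in the plane.

Euclidean objectives have two familiar numerical difficulties. Geometric medians need not be expressible by radicals [4], and comparing a sum of square roots with an integer is not known to be in NP [3, 8]. The first does not exclude short approximate witnesses, and the second is not known to require more than polynomial precision. In the other direction, subtrajectory clustering is easily expressed in the existential theory of the reals, $\exists\mathbb R$, which Meiburg [10] recently placed in the counting hierarchy. By Theorem 6.4, the problem is not $\exists\mathbb R$-complete unless $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$.

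Allender et al. [3] introduced PosSLP and showed that it captures polynomial time with unit-cost exact arithmetic. Tarasov and Vyalyi [13] reduced circuit comparison to semidefinite feasibility. Their reduction uses exact linear constraints and dual programs, neither of which our geometric problem provides directly. They also asked whether semidefinite feasibility is in $\mathrm{NP}^{\mathrm{PosSLP}}$. Lemma 6.1 is a statement of this kind for $2\times2$ blocks. We prove it because we need it as a tool, and claim no priority for it.

We borrow several ideas. Repeated squaring by convex constraints goes back to Khachiyan; see [12]. Circuits normalized by averaging appear in Etessami and Yannakakis [7]. Miltzow and Schmiermann [11] simulate arithmetic with curved constraints at a tiny scale. Running Newton's method inside a circuit is used in [3]. Skipping long ranges between a few critical scales resembles the method of Vavasis and Ye [15].

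## 2 THE CLUSTERING MODEL

Trajectories and pathlets are finite sequences of points in $\mathbb R^2$. A subtrajectory is a contiguous subsequence. A *correspondence* between two sequences is a set of index pairs that uses every index of both. It is *monotone* if it contains no pairs $(i,j),(i',j')$ with $i<i'$ and $j>j'$. The discrete Fréchet distance $\mathrm{fr}$ is the minimum, over monotone correspondences, of the largest distance between matched points. A trajectory is *$\kappa$-packed* if its polygonal curve has length at most $\kappa r$ in every disk of radius $r$.

Let $\mathcal T$ consist of $n$ trajectories with $m$ points in total. A *clustering* is a multiset $\mathcal P$ of pathlets, together with a set $\mathcal T(P)$ of subtrajectories for each $P\in\mathcal P$, containing at most one from each trajectory. Let $\tau(T)$ be the fraction of points of $T$ that lie in no assigned subtrajectory. Following [1], the cost is
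$$c_1|\mathcal P|+c_2\sum_{T\in\mathcal T}\tau(T)+c_3\sum_{P\in\mathcal P}\sum_{S\in\mathcal T(P)}\mathrm{fr}(S,P).$$
The *subtrajectory-clustering problem* asks, given rational trajectories and rationals $c_1,c_2,c_3,k\ge0$, whether some clustering costs at most $k$. The *Fréchet median problem* asks whether some pathlet $P$ has $\sum_{T}\mathrm{fr}(T,P)\le k$.

A *circuit* starts from the constant 1, and each further gate adds, subtracts or multiplies two earlier gates. PosSLP asks whether the last gate is positive. When computing rationals we also allow division, which can be removed by storing numerators and denominators.

The following standard fact makes "sufficiently small" effective. Formulas have integer coefficients in binary and exponents in unary.

**Lemma 2.1.** *There is a constant $C_0$ such that every existential formula over the reals, of length $s\ge2$ and with one free variable $t$, has constant truth value on $0<t\le2^{-2^{s^{C_0}}}$.*

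*Proof.* Quantifier elimination [5, Theorem 14.16] gives an equivalent Boolean combination of sign conditions on integer polynomials in $t$, with degrees and coefficient bit lengths $2^{s^{O(1)}}$. By Cauchy's bound, their nonzero roots have absolute value at least $2^{-2^{s^{O(1)}}}$. □

Such formulas can refer to square roots and circuit values through auxiliary variables. Throughout, $u_+=\max(u,0)$.

## 3 DISK PROGRAMS

In this section we define an intermediate problem and reduce it to subtrajectory clustering with linear blowup.

A *disk program* has real variables $x_v$ with weights $w_v\in\{0,4,10\}$. A *literal* is $x_v$ or $-x_v$. Each *constraint* $C$ is a list of two or three *entries* $(A,\ell)$. Here $\ell$ is a literal, and $A$ is either one rational point of norm at least 5 or the *fork* $\{(5,0),(-5,0)\}$. The constraint asks for a point $p_C$ within distance $5+\ell$ of $A$, for each entry. Its *violation* is
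$$\varepsilon_C=\sum_{(A,\ell)\in C}\bigl(\mathrm{dist}(p_C,A)-5-\ell\bigr)_+ .$$
The objective is
$$F(x,p)=\sum_v w_vx_v+45\sum_C\varepsilon_C .$$

### 3.1 From disk programs to carriers

Create one *site* for each variable and each constraint, and number the sites $1,\dots,J$. A *stop* is a pair $(j,A)$, where $j$ is a site. A *carrier* is labelled by a literal and has one or two stops.

- For each entry $(A,\ell)$ of a constraint $C$, create 45 carriers labelled $\ell$ with the stop $(C,A)$. Also create 45 carriers labelled $-\ell$ without this stop.
- For each variable $x_v$, create $w_v$ further carriers labelled $x_v$.
- Give every carrier labelled $\pm x_v$ the stop $(v,(\pm5,0))$.

The number of carriers is even, and their labels sum to $\sum_v w_vx_v$. Given a point $p_j$ for every site, let $r_T(p)$ be the maximum of $\mathrm{dist}(p_j,A)$ over the stops $(j,A)$ of carrier $T$.

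**Lemma 3.1.** *For every $p$ there is an $x$ with $\sum_T(r_T(p)-5)\ge F(x,p)$. Conversely, if $|x_v|\le5$ and $p_v=(-x_v,0)$ for all $v$, then $\sum_T(r_T(p)-5)=F(x,p)$.*

*Proof.* Put $x_v=\|p_v-(5,0)\|-5$. Then $\|p_v-(-5,0)\|\ge5-x_v$, so every carrier with label $\ell$ has $r_T\ge5+\ell$. If it also has the stop $(C,A)$, then
$$r_T\ge5+\ell+(\mathrm{dist}(p_C,A)-5-\ell)_+.$$
Summing proves the first claim. Under the hypothesis of the second claim, all these inequalities are equalities. □

### 3.2 The trajectories

Let $n$ be the number of carriers plus two, and put
$$M=3J+1,\qquad \eta=\frac1{1000\,nM^2}.$$
Let $b_M=(0,10)$. For $1\le i<M$, let $b_i$ have first coordinate $(M-i)/M$. Choose its second coordinate to be a positive multiple of $\eta$ such that $10-5\eta\le\|b_i\|\le10-4\eta$. The second coordinates of consecutive points $b_i$ differ by at most $0.11/M+6\eta\le1/(2M)$. Put $o_i=b_i/2$ and $z=(0,\eta)$.

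There are three kinds of trajectories.

- The *guard* is $\langle(0,0)\rangle$.
- The *clock* is $\langle(5-\eta,0),b_1,\dots,b_M\rangle$.
- Half of the carriers start at $(5-\eta,0)$, and the other half at $(-5+\eta,0)$. The $i$-th carrier next visits $(0,i\eta)$, which makes the trajectories distinct. Then, for each of its stops $(j,A)$ in increasing order of $j$, it visits
$$b_{3j-2},\quad o_{3j-1}+A,\quad b_{3j},\quad z.$$
For a fork, $o_{3j-1}+A$ stands for two points, with the right one first.

Each carrier has at most ten edges and is therefore $20$-packed. The clock is also $20$-packed, since it consists of one edge and the graph of a function with slopes in $[-\frac12,\frac12]$. The total number of points is $m=\Theta(J)$.

### 3.3 Analysis

Write $\mathrm{cost}(P)=\sum_{T\in\mathcal T}\mathrm{fr}(T,P)$. The guard and the clock force a cheap pathlet to pass close to $o_1,\dots,o_M$ in order.

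**Lemma 3.2.** *(i) If $|x_v|\le\eta$ and $\|p_C\|\le\eta$ for all $v$ and $C$, then some pathlet $P$ has $\mathrm{cost}(P)\le5n+F(x,p)$.*

*(ii) If $\mathrm{cost}(P)\le5n+\eta$, then there are $x,p$ with $5n+F(x,p)\le\mathrm{cost}(P)$ such that $o_{3j-1}+p_j$ is a vertex of $P$ for every site $j$.*

*Proof.* (i) Put $p_v=(-x_v,0)$. Let $P=\langle v_0,\dots,v_M\rangle$, where $v_0=(0,0)$, $v_{3j-1}=o_{3j-1}+p_j$, and $v_i=o_i$ for all other $i$. The guard and the clock are within Fréchet distance 5 of $P$.

Consider a carrier $T$. Match its first point to $v_0$, and each of its points $b_i$ to $v_i$. At a stop $(j,A)$, match $v_{3j-1}$ to the nearest point of $o_{3j-1}+A$. At a fork, also match the right point to $v_{3j-2}$ and the left point to $v_{3j}$. These two distances are at most $5-\frac1{2M}+\frac1{4M}\le5-\eta$.

Every vertex of $P$ is within $5-\eta$ of $z$ and of the carrier's second point, so these points complete the correspondence. Since $r_T(p)\ge5-\eta$, we get $\mathrm{fr}(T,P)\le r_T(p)$. Now apply Lemma 3.1.

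(ii) We first bound each Fréchet distance to $P$. Pair the carriers so that partners have opposite starting points. By the triangle inequality, the distances of two trajectories to $P$ sum to at least

- $10$ for the guard and the clock, by their last points;
- $10-2\eta$ for two partners, by their first points;
- $10-\eta$ for the clock and a carrier, by their last points;
- $10-5\eta$ for the guard and a carrier, since the carrier contains some $b_i$.

Hence the guard, the clock and any two partners have total distance at most $20+n\eta$. Any three of these four have total distance at least $15-7.5\eta$. So every trajectory is within Fréchet distance $R=5+3n\eta$ of $P$.

Let $L_i$ be the intersection of the disks of radius $R$ around the origin and around $b_i$. Every $q\in L_i$ satisfies
$$\|q-o_i\|^2\le R^2-\|b_i\|^2/4\le44n\eta<(4M)^{-2}.$$
Thus the sets $L_i$ are pairwise disjoint. They are also at distance more than $6>R$ from the first point of the clock.

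The guard keeps all of $P$ within distance $R$ of the origin. An optimal correspondence with the clock therefore divides $P$ into consecutive nonempty blocks $0,1,\dots,M$. For $i\ge1$, a vertex is in block $i$ exactly when it lies in $L_i$.

Define $p_j$ so that $o_{3j-1}+p_j$ is the first vertex of block $3j-1$. Take an optimal correspondence with a carrier $T$ that has a stop $(j,A)$. Its points $b_{3j-2}$ and $b_{3j}$ can be matched only into blocks $3j-2$ and $3j$, respectively. By monotonicity, $o_{3j-1}+p_j$ is matched to a point of $o_{3j-1}+A$. Hence $\mathrm{fr}(T,P)\ge r_T(p)$. The guard and the clock contribute at least 10, and Lemma 3.1 finishes the proof. □

Given $0\le\varphi\le\eta$, we complete the instance by setting
$$c_1=7n,\qquad c_2=14nm,\qquad c_3=1,\qquad k=c_1+5n+\varphi .$$
Two pathlets cost more than $k$, and so does one uncovered point. A pathlet serves each trajectory at most once, which gives the following.

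**Corollary 3.3.** *The clusterings of cost at most $k$ are exactly those that assign every whole trajectory to a single pathlet $P$ with $\mathrm{cost}(P)\le5n+\varphi$.*

## 4 PATHLET PRECISION

We now build a disk program whose optimum is just below a short rational number.

### 4.1 Chains

For $(\alpha,h)\in\{(0,5),(3,4)\}$, let
$$f_\alpha(u)=\sqrt{(\alpha+u)^2+h^2}-5 .$$
This function is convex, $f_\alpha(0)=0$, and $0<f_\alpha'\le3/4$ on $(0,1]$. Moreover $f_0(u)\le u^2/10$. As $u\to0$, we have $f_0(u)\sim u^2/10$ and $f_3(u)\sim3u/5$.

The constraint $\mathrm{Step}_\alpha(x,y)$ has entries
$$((-\alpha,h),y),\qquad((-\alpha,-h),y),\qquad((5,0),-x).$$
If $x\le1$ and $y\ge f_\alpha(x_+)$, then the point $(x_+,0)$ has violation zero. Conversely, consider a point with first coordinate $\xi$. Let $\varepsilon'$ be the violation of the first two entries and $\varepsilon''$ that of the third. The triangle inequality gives
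$$f_\alpha(\xi)\le y+\varepsilon',\qquad \xi\ge x-\varepsilon''. \tag{1}$$

Fix a rational $y_0\in(0,\frac12]$. A *chain* with types $\alpha_1,\dots,\alpha_N\in\{0,3\}$ has variables $x_0,\dots,x_N$ and constraints $\mathrm{Step}_{\alpha_i}(x_{i-1},x_i)$. It also has an initial constraint with entries $((0,\pm(5+y_0)),x_0)$. The weights are $w_i=10-2\alpha_{i+1}$, where $\alpha_{N+1}=0$.

The *nominal values* of the chain are $y_i=f_{\alpha_i}(y_{i-1})$. They are positive and decreasing, and setting $x_i=y_i$ permits violation zero. Since $\alpha^2+h^2=25$, they satisfy
$$10y_i-2\alpha_iy_{i-1}=y_{i-1}^2-y_i^2 .$$
Summing over $i$ gives the identity on which both lower bounds rest:
$$\sum_{i=0}^N w_iy_i=10y_0+y_0^2-y_N^2. \tag{2}$$

### 4.2 Analysis

Let $\varepsilon_0,\dots,\varepsilon_N$ be the violations of the constraints of a chain.

**Lemma 4.1.** *For all values of the variables and points of a chain,*
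$$\sum_i w_ix_i+45\sum_i\varepsilon_i\ \ge\ 10y_0+y_0^2-y_N^2+\sum_i|x_i-y_i|+\sum_i\varepsilon_i .$$

*Proof.* Put $d_i=x_i-y_i$. The initial constraint gives $d_0\ge-\varepsilon_0$. For $i\ge1$, apply (1) and bound $f_{\alpha_i}$ from below by its tangent at $y_{i-1}$. This gives $d_i\ge\gamma_id_{i-1}-\varepsilon_i$ with $0<\gamma_i\le3/4$. Hence $\sum(-d_i)_+\le4\sum\varepsilon_i$. As $4\le w_i\le10$,
$$\sum w_id_i\ge\sum|d_i|-11\sum(-d_i)_+\ge\sum|d_i|-44\sum\varepsilon_i .$$
Now use (2). □

Every disk program below has $H\ge1$ disjoint chains, and all its other variables have weight zero. The number $\eta$ does not depend on $y_0$, so we may set
$$y_0=\frac{\eta}{11H},\qquad \varphi=H(10y_0+y_0^2)\le\eta .$$
Let $\rho$ be the sum of the squares of the last nominal values of the chains. Lemma 4.1 implies
$$F(x,p)\le\varphi\quad\Longrightarrow\quad\sum_{\text{chains}}\sum_i|x_i-y_i|+\sum_C\varepsilon_C\le\rho. \tag{3}$$

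At the end we multiply all coordinates, and also $c_1,c_2,k$, by $Q=2/y_0^2=m^{O(1)}$. This makes every input number an integer of absolute value $m^{O(1)}$. The points $Qo_i$ are integral too. We call an instance *simple* if its numbers are integers within such a fixed polynomial bound, its trajectories are $20$-packed, and all but one have at most 11 points.

**Theorem 4.2.** *For infinitely many $m$ there is a simple instance with $m$ points whose optimum $\pi$ satisfies $0<k-\pi\le2^{-2^{\Omega(m)}}$. In every clustering of cost at most $k$, some pathlet coordinate has fractional part in $(0,2^{-2^{\Omega(m)}}]$. Writing this coordinate as a fraction, or listing all coefficients of a nonzero integer polynomial that vanishes on it, takes $2^{\Omega(m)}$ bits. The same holds for the Fréchet median problem.*

*Proof.* Use one chain with $N$ steps of type 0. Then $m=\Theta(N)$ and $y_i\le2^{-2^i}$. Lemmas 3.2 and 4.1 and Corollary 3.3 give $k-\pi=Qy_N^2$.

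Take a clustering of cost at most $k$, and let $x,p$ be given by Lemma 3.2(ii). Let $\xi$ be the first coordinate of the point of the last step. By (1) and (3),
$$\xi\ge y_{N-1}-y_N^2>0,\qquad f_0(\xi)\le2y_N .$$
Hence $\xi^2=10f_0(\xi)+f_0(\xi)^2\le4(10y_N+y_N^2)=4y_{N-1}^2$. After scaling, the pathlet has a coordinate $a+Q\xi$, where $a$ is an integer with $0\le a\le Q$ and $0<Q\xi\le2^{-2^{\Omega(m)}}$.

Suppose this coordinate is a root of an integer polynomial of degree $d$ whose coefficients have absolute value at most $B$. Shifting the variable by $a$ gives coefficients of absolute value at most $B'=(d+1)B(1+Q)^d$. Cauchy's bound gives $Q\xi\ge1/(1+B')$. Therefore $d+\log B\ge2^{\Omega(m)}$. Fractions are the case $d=1$. □

## 5 HARDNESS

We reduce an arbitrary language in $\mathrm{NP}^{\mathrm{PosSLP}}$ to a disk program. We first simulate a circuit by inequalities that are convex except for its binary inputs. We then realize these inequalities at a tiny scale, using chains for their constants.

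### 5.1 From oracle machines to circuits

An accepting computation consists of the nondeterministic choices, the oracle queries and their answers. Pad the queries to a common number and size. Encode each query by one selector bit for each gate, operation and pair of predecessors. By the Cook–Levin theorem, consistency with the machine is expressed by clauses on these bits and auxiliary bits. Each clause is a linear inequality.

The value $v$ of a query is computed from its selectors by a fixed circuit: each gate is the sum of all its possible values, multiplied by their selectors. An answer bit $b$ is correct exactly when $b(v-1)-(1-b)v\ge0$. It is therefore $\mathrm{NP}^{\mathrm{PosSLP}}$-hard to decide whether a circuit has a $0/1$ input that makes all its designated outputs nonnegative.

A *normalized circuit* has gates $a_0=\frac12,a_1,\dots,a_g$. Each further gate is an input with value $\pm\frac12$, or has the form $(a_j\pm a_l)/2$ or $a_ja_l$ for earlier gates. We represent each integer gate as a quotient $N/D$ of normalized gates with $D>0$:

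- The constant 1 is $a_0/a_0$.
- A bit has numerator $(a+a_0)/2$, for an input $a$, and denominator $a_0$.
- A product has numerator $N_1N_2$ and denominator $D_1D_2$.
- A sum or difference has numerator $(N_1D_2\pm N_2D_1)/2$ and denominator $a_0D_1D_2$.

So the problem remains hard for normalized circuits. Call such a circuit *satisfiable* if some input makes all outputs nonnegative. By induction, $|a_i|\le\frac12$ and $a_i$ is a multiple of $2^{-2^i}$.

### 5.2 Convex multiplication

Let $\beta=3/5$, and put
$$\lambda_i=\beta^{-4^{2g+2-i}}\quad(0\le i\le g+1),\qquad \nu_i=\lambda_{i+1}^{-2}\quad(0\le i\le g).$$
Then $\lambda_i=\lambda_{i+1}^4$, $\lambda_i\ge2^{2^g}$, $\nu_{i-1}=\nu_i^4$, and $\nu_i\le1/49$.

Gate $i$ has variables $s_i,q_i$, with intended values $a_i\lambda_i$ and $a_i^2\lambda_i$. Call the gate *accurate* if both are within $\nu_i/4$ of these values. The pair specifies a point on a parabola, and the tangent at this point lets us multiply by $a_i$. The gadget $\mathrm{Mult}_i(x,y)$ consists of the following inequalities, for both signs:
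$$|s_i\pm x|\le\lambda_i,\qquad (s_i\pm x)^2\le\lambda_i(q_i\pm2y+\nu_i). \tag{4}$$

**Lemma 5.1.** *If $s_i,q_i$ have their intended values, $|x|\le\lambda_{i+1}$ and $y=a_ix$, then (4) holds. If gate $i$ is accurate and (4) holds, then $|y-a_ix|\le\nu_i$.*

*Proof.* The first claim follows by expanding the square, since $x^2\le\lambda_{i+1}^2=\lambda_i\nu_i$. For the second, (4) gives $|x|\le\lambda_i$ and
$$2\,|y-s_ix/\lambda_i|\le q_i-s_i^2/\lambda_i+\nu_i .$$
Accuracy and $|a_i|\le\frac12$ imply $s_i^2/\lambda_i\ge a_i^2\lambda_i-\nu_i/4$. So the right side is at most $3\nu_i/2$. Finally, $|s_ix/\lambda_i-a_ix|\le\nu_i/4$. □

We now write a system for the whole circuit. For gate 0, require $2s_0=4q_0=\lambda_0$. For an input gate, require $|2s_i|=4q_i=\lambda_i$.

For any other gate, each of $a_i$ and $a_i^2$ is a signed sum of at most four products of at most four earlier gates, using $a_0$ for the factor $\frac12$. Evaluate $\lambda_i$ times each product by successive Mult gadgets, starting from the constant $\lambda_i$. Require $s_i$ and $q_i$ to equal the resulting signed sums. Finally, require $s_i\ge0$ for every output gate.

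**Lemma 5.2.** *This system is feasible if and only if the circuit is satisfiable.*

*Proof.* Given a satisfying input, use the intended values. Each operand of a gadget $\mathrm{Mult}_j$ used for gate $i>j$ has absolute value at most $\lambda_i\le\lambda_{j+1}$, so Lemma 5.1 applies.

Conversely, a solution defines an input through the signs of its variables $s_i$ at input gates. These gates and gate 0 are accurate. Suppose all gates before $i$ are accurate. Each multiplication halves the previous error at least, and adds at most $\nu_{i-1}$. So each product has error at most $2\nu_{i-1}$, and $s_i,q_i$ have error at most $8\nu_i^4\le\nu_i/4$. Hence all gates are accurate. A negative output would give $s_i\le-\lambda_i2^{-2^g}+\nu_i/4<0$. □

### 5.3 Graded systems

In a *graded system*, each variable and constant has *degree* 1 or 2. The constants have the form $\beta^e$, with an integer $e\ge0$ given in binary. There are three kinds of constraints:

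- **(L)** $\ell_1+\ell_2+\ell_3\ge0$, for signed variables or constants of equal degree;
- **(S)** $y\ge(x_+)^2$, for variables $x$ of degree 1 and $y$ of degree 2;
- **(D)** $|x|\ge y$, for variables of degree 2.

We convert the system of Section 5.2 to this form, giving all its variables degree 2. Its quadratic constraints have the form $u^2\le\lambda v$, accompanied by $|u|\le\lambda$. Under the latter condition,
$$u^2\le\lambda v\iff\exists\xi:\quad \sqrt\lambda\pm\xi\ge0\ \text{ and }\ (\sqrt\lambda\pm\xi)^2\le\lambda\pm2u+v\ \text{ for both signs}.$$
For the forward direction, take $\xi=u/\sqrt\lambda$. For the converse, the inequalities give $v\ge\xi^2+2|u-\sqrt\lambda\,\xi|$, while
$$\xi^2\ge u^2/\lambda-2(u/\lambda)(u-\sqrt\lambda\,\xi).$$
We give $\xi$ and the constant $\sqrt\lambda$ degree 1.

An equation $|2s_i|=\lambda_i$ needs one (D) constraint and linear constraints. Auxiliary variables for partial sums put all linear constraints into form (L). To pad short sums, we obtain a zero variable from $\pm(x+x+x)\ge0$.

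Next, divide all quantities of degree $d$ by $\lambda_0^d$. The constants become $\beta^e$ with $e\ge0$, and the intended solution lies in $[-1,1]$ in every coordinate. Add $\pm x+1+1\ge0$ for every variable. The resulting graded system $\Sigma$ has polynomial size, and it is feasible exactly when the circuit is satisfiable.

Let $\Sigma_\omega$ be obtained by adding $\omega$ to the left side of each (L) constraint. If $\Sigma$ is infeasible, then by compactness so is $\Sigma_\omega$ for all small $\omega>0$. By Lemma 2.1, we can compute an exponent $e_0$ with polynomially many bits such that this implication holds for $\omega=\beta^{e_0}$. Fix this $\omega$, and regard it as a constant of each degree.

### 5.4 From graded systems to disk programs

**Constants.** Choose $K\ge1$, polynomially bounded, so that all exponents are below $2^K$. For a constant $\beta^e$ of degree $d$, build a chain in three parts.

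1. Take $N_0$ steps of type 0, where $N_0$ is chosen below. All chains reach the same nominal value $\delta\le2^{-2^{N_0}}$.
2. Write $e$ with $K+d-1$ binary digits, most significant first. For each digit, take a step of type 0, followed by a step of type 3 if the digit is 1. The variable reached at the end represents the constant.
3. Take one more step of type 0.

Treat $\delta$ as a parameter tending to zero, with $\Sigma$ and $\omega$ fixed, and put $t=(\delta/10)^{2^K}$. By the asymptotics of $f_0$ and $f_3$, the representing variable has nominal value
$$10t^d\bigl(\beta^e+o(1)\bigr).$$
The last step ensures that $\rho=O(t^4)$.

**Constraints.** Each variable of $\Sigma$ becomes a variable of weight zero. A constraint (S) becomes $\mathrm{Step}_0(x,y)$.

A constraint (D) becomes the constraint with entries
$$(\text{fork},-y),\qquad((5,0),-x),\qquad((-5,0),x).$$
If $y\le|x|\le1$, then the point $(x,0)$ has violation zero. Conversely, violation $\varepsilon$ implies $|x|\ge y-\varepsilon$. This follows from the triangle inequality for the nearer point of the fork and the opposite point.

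For (L), define $\mathrm{Sum}(\ell_1,\ell_2,\ell_3)$ by the entries $(A_i,\ell_i)$, where
$$A_1=(3,4),\qquad A_2=(3,-4),\qquad A_3=(-5,0).$$
We have $5A_1+5A_2+6A_3=0$ and $\|p-A_i\|\ge5-\langle p,A_i\rangle/5$. So violation $\varepsilon$ implies
$$5\ell_1+5\ell_2+6\ell_3\ge-6\varepsilon. \tag{5}$$

There is a converse at small scales. Suppose $\ell_i=\theta(\bar\ell_i+o(1))$ as $\theta\to0^+$, with $5\bar\ell_1+5\bar\ell_2+6\bar\ell_3>0$. The map $p\mapsto(-\langle p,A_i\rangle/5)_i$ is onto the plane $5z_1+5z_2+6z_3=0$. Hence some $\bar p$ satisfies $-\langle\bar p,A_i\rangle/5<\bar\ell_i$ for all $i$. The point $\theta\bar p$ then has violation zero for all small $\theta$.

We replace each (L) constraint by $\mathrm{Sum}(\ell_1,\ell_2,u)$ and $\mathrm{Sum}(\ell_3,\omega,-u)$. Here $u$ is a new variable of weight zero, and constants stand for their representing variables.

### 5.5 Analysis

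Consider two statements about the variables and constraints outside the chains.

- $\Psi(\delta)$: when the representing variables have their nominal values, these constraints have a solution with violation zero in which all other variables, and all points, have norm at most $\delta$.
- $\Phi(\delta)$: for some values of the representing variables within $\rho$ of their nominal values, these constraints have a solution with total violation at most $\rho$.

Both are existential formulas in $\delta$ of polynomial length. Neither depends on $N_0$ or $y_0$.

**Lemma 5.3.** *If $\Sigma$ is feasible, then $\Psi(\delta)$ holds for all small $\delta>0$. If $\Sigma$ is infeasible, then $\Phi(\delta)$ fails for all small $\delta>0$.*

*Proof.* Given a solution of $\Sigma$, multiply its variables of degree $d$ by $10t^d$. The constraints for (D) hold, and those for (S) hold because $f_0(u)\le u^2/10$. For an (L) constraint, the unscaled values satisfy $\bar\ell_1+\bar\ell_2+\bar\ell_3+\omega>0$. Choose $\bar u$ with
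$$5(\bar\ell_1+\bar\ell_2)+6\bar u>0,\qquad5(\bar\ell_3+\omega)-6\bar u>0.$$
Then $u=10t^d\bar u$ satisfies both Sum constraints for small $\delta$. All values and points used are $O(t)=o(\delta)$.

Now suppose $\Phi(\delta)$ holds along a sequence $\delta\to0$. Divide the variables of degree $d$ by $10t^d$. Since $\rho=O(t^4)$, the representing variables converge to their constants. Adding (5) for the two Sum constraints shows that each (L) constraint of $\Sigma_\omega$ holds up to $o(1)$. In particular, the variables of $\Sigma$ are bounded, so we may pass to a convergent subsequence.

Before division we have $|x|\ge y-\rho$ for (D). For (S), inequality (1) gives $f_0((x-\rho)_+)\le y+\rho$. After division these become (D) and (S) in the limit. Thus $\Sigma_\omega$ is feasible, and so is $\Sigma$. □

By Lemma 2.1, a polynomially large $N_0$ makes $\delta$ small enough for both parts of Lemma 5.3. This completes the disk program. Apply Section 3 with the values of $y_0$ and $\varphi$ from Section 4.2.

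If $\Sigma$ is feasible, then $\Psi(\delta)$ and (2) give a solution with $F=\varphi-\rho$. Its values and points have norm at most $y_0\le\eta$. By Lemma 3.2(i), some clustering costs less than $k$.

Conversely, a clustering of cost at most $k$ gives $F\le\varphi$, by Corollary 3.3 and Lemma 3.2(ii). Then (3) gives $\Phi(\delta)$, so $\Sigma$ is feasible. This proves the following.

**Theorem 5.4.** *The subtrajectory-clustering and Fréchet median problems are $\mathrm{NP}^{\mathrm{PosSLP}}$-hard under polynomial-time many-one reductions, even on simple instances.*

## 6 MEMBERSHIP

By Theorem 4.2, a short certificate cannot always list the pathlet coordinates. In this section we show that it can give circuits for them.

### 6.1 From clustering to matrix inequalities

Given a clustering, repeatedly delete any assigned subtrajectory that is covered by the others, and delete unused pathlets. Each trajectory point is then covered at most twice. For every point of every assigned subtrajectory, mark one pathlet vertex matched to it. Delete all unmarked vertices. The cost does not increase, and at most $2m$ vertices remain.

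A *plan* records such a clustering and its correspondences, but not the vertex positions. A nondeterministic machine can guess a plan. Let $k'$ be $k$ minus the first two terms of its cost. If $c_3=0$ or there are no pathlets, the machine tests $k'\ge0$.

Otherwise, let $\Omega_t$ be the set of vertex positions and radii $r_S$ satisfying
$$\|v-q\|<r_S\ \text{ whenever $v$ is matched to a point $q$ of $S$},\qquad c_3\sum_Sr_S<k'+t .$$
This set is bounded, and the minimum cost of the plan is attained. Hence the plan has cost at most $k$ exactly when $\Omega_t\ne\emptyset$ for all small $t>0$. By Lemma 2.1, it suffices to test one value $t$ computed by a small circuit.

*Remark.* A nonempty set defined by $s$ quadratic inequalities in $D$ variables, with $B$-bit integer coefficients, contains an algebraic point of description length $(B+\log s)2^{O(D)}$ [5, Theorem 13.22]. A plan has $O(m)$ variables. So every yes-instance has a witness whose length is $2^{O(m)}$ times a polynomial in the input length, matching Theorem 4.2.

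The inequality $\|(u,v)\|<r$ says that $\begin{pmatrix}r+u&v\\v&r-u\end{pmatrix}$ is positive definite. A strict linear inequality says the same of a scalar matrix. Membership of a circuit-given point in $\Omega_t$ can be checked with a PosSLP oracle. It therefore remains to prove the following.

**Lemma 6.1.** *Let $X=(X_1,\dots,X_N)$ be an affine map from $\mathbb R^D$ to tuples of symmetric $2\times2$ matrices. Suppose its coefficients are given by circuits, with total description length $s$. If $\Omega=\{x:X_i(x)\succ0\text{ for all }i\}$ is nonempty and bounded, then a circuit of size $s^{O(1)}$ computes a point of $\Omega$.*

We only need this circuit to exist, so it may contain short constants chosen with knowledge of $\Omega$.

### 6.2 Frames

Give tuples of matrices the trace inner product. Let $\Lambda$ be the image of the linear part of $X$. This linear part is injective because $\Omega$ is bounded. Let $x^*$ maximize $\sum_i\log\det X_i$ on $\Omega$. It is characterized in $\Omega$ by $(X_i(x^*)^{-1})_i\perp\Lambda$. Write
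$$X_i(x^*)=\begin{pmatrix}u_i&u_i\theta_i\\u_i\theta_i&u_i\theta_i^2+w_i\end{pmatrix},\qquad u_i,w_i>0 .$$
Apply Lemma 2.1 to the statement that all $u_i^{\pm1},w_i^{\pm1},|\theta_i|$ are at most $1/t$. It shows that these numbers are at most $2^{2^{s^{O(1)}}}$.

Put $A=C\sqrt N$ for a sufficiently large absolute constant $C$, and put $\epsilon=1/(16A^2)$. Choose $a_i,b_i>0$ such that $\rho_i=u_i/a_i^2$ and $\sigma_i=w_i/b_i^2$ are within $\epsilon$ of 1. We can take each to be an $O(\log A)$-bit integer times a power of two whose exponent has polynomially many bits. Such numbers have small circuits. What remains is to approximate $\theta$.

An estimate $\vartheta\in\mathbb R^N$ and a scale $E=2^h$ define a *frame*, which transforms the $i$-th matrix by $V\mapsto G_iVG_i^{\mathsf T}$, where
$$G_i=\begin{pmatrix}1/a_i&0\\0&1/(Eb_i)\end{pmatrix}\begin{pmatrix}1&0\\-\vartheta_i&1\end{pmatrix}.$$
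The *error* of the frame is the vector $e$ with $e_i=(\theta_i-\vartheta_i)a_i/(Eb_i)$. In this frame, $X(x^*)$ and $E^{-2}$ times its inverse have blocks
$$\hat X_i=\begin{pmatrix}\rho_i&\rho_ie_i\\\rho_ie_i&\rho_ie_i^2+\sigma_iE^{-2}\end{pmatrix},\qquad
\hat Y_i=\begin{pmatrix}e_i^2/\sigma_i+E^{-2}/\rho_i&-e_i/\sigma_i\\-e_i/\sigma_i&1/\sigma_i\end{pmatrix}.$$

Let $\Pi=\Pi(e)$ be the orthogonal projection onto the transformed space $\Lambda$. Then $\Pi\hat Y=0$. Let $J_1$ and $J_2$ be the tuples with all blocks $\mathrm{diag}(1,0)$ and $\mathrm{diag}(0,1)$, respectively. Define $g(e)\in\mathbb R^N$ to be the vector of off-diagonal entries of
$$(I-\Pi)(\hat X-J_1)+\Pi J_2=(I-\Pi)(\hat X-J_1)+\Pi(J_2-\hat Y). \tag{6}$$

On the left, we may replace $\hat X$ by the transform of $X(0)$, since their difference is in the range of $\Pi$. Linear algebra and differentiation have polynomial-size circuits. So $g$ and its Jacobian, as functions of $\vartheta$, have small circuits that do not use $x^*$. Newton's method is invariant under affine changes of variable, so a circuit can perform a Newton step for $g(e)=0$.

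Let $\Delta(h)\le1$ be the operator norm of the part of $\Pi(0)$ that maps diagonal tuples to off-diagonal tuples.

**Lemma 6.2.** *If $2^h\ge4A$ and $\|e\|\le1/(4A)$, then $O(\log h)$ Newton steps produce an error of norm at most $\max(\Delta(h),2^{-h})$.*

*Proof.* The frame with error $e$ arises from the frame with error zero by congruence with the matrices $\begin{pmatrix}1&0\\e_i&1\end{pmatrix}$. Call this linear map $U(e)$. For $\|e\|\le1$, the map $U$, its inverse and its first two derivatives have bounded norm.

We have $\Pi(e)=B(B^{\mathsf T}B)^{-1}B^{\mathsf T}$, where $B=U(e)B_0$ and $B_0$ has orthonormal columns. So the first two derivatives of $\Pi$ are bounded by absolute constants too.

At $e=0$, the tuples $\hat X-J_1$ and $J_2-\hat Y$ are diagonal. They have norm $O(\sqrt N\epsilon)$ because $E^{-2}\le\epsilon$. Their derivatives in a direction $v$ are off-diagonal, with entries $\rho_iv_i$ and $v_i/\sigma_i$. For sufficiently large $C$, equation (6) therefore gives
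$$\|g(0)\|\le A\epsilon\Delta(h),\qquad\|Dg(0)-I\|\le A\epsilon,\qquad\|D^2g(e)\|\le A\quad(\|e\|\le1).$$

Put $z=A\|e\|$. If $z\le\frac14$, then $\|Dg(e)^{-1}\|\le2$. By Taylor's theorem, a Newton step replaces $z$ by at most $\Delta(h)/8+z^2$. By induction, after $j$ steps we have $z\le\max(\Delta(h)/4,\ \frac12\,2^{-2^j})$. □

### 6.3 Analysis

The next lemma shows that $\Delta(h)$ is tiny except near a few scales.

**Lemma 6.3.** *There is a set $\mathcal B$ of $O(N^2)$ real numbers such that $\Delta(h)\le(3N)^{3/2}2^{-d}$ whenever $h$ has distance at least $d$ from $\mathcal B$.*

*Proof.* Let $\Gamma$ multiply the top-left, off-diagonal and bottom-right entries of every block by $0,1,2$, respectively. At error zero and scale $E$, the transformed space is $\Lambda_E=E^{-\Gamma}\Lambda_1$. Let $B$ have orthonormal columns spanning it, and write $\Pi=BB^{\mathsf T}$.

Apply the Cauchy–Binet formula in an orthonormal eigenbasis of $\Gamma$. It gives
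$$\det\bigl(B^{\mathsf T}\exp(\zeta\Gamma)B\bigr)=\sum_{j=0}^{3N}\pi_j\exp(\zeta j).$$
Here $(\pi_j)$ is a probability distribution proportional to $(\gamma_j4^{-jh})$, where the numbers $\gamma_j\ge0$ do not depend on $h$. Taking the second logarithmic derivative at $\zeta=0$ yields
$$\mathrm{Var}_\pi(j)=\mathrm{tr}(\Gamma^2\Pi)-\mathrm{tr}(\Gamma\Pi\Gamma\Pi)=\tfrac12\|\Gamma\Pi-\Pi\Gamma\|_F^2\ge\Delta(h)^2 .$$
The last inequality holds because distinct eigenvalues of $\Gamma$ differ by at least 1.

Let $\mathcal B$ contain the values of $h$ at which two nonzero terms $\gamma_j4^{-jh}$ are equal. At distance at least $d$ from $\mathcal B$, every term except a largest one is at most $4^{-d}$ times the largest. Thus $\mathrm{Var}_\pi(j)\le(3N)^34^{-d}$. □

*Proof of Lemma 6.1.* Say that a circuit *reaches level $h$* if it computes an estimate whose error at scale $2^h$ has norm at most 1. The estimate $\vartheta=0$ reaches some integer level $h_{\max}=2^{s^{O(1)}}$. Add $0$ and $h_{\max}$ to $\mathcal B$, and put $c=\frac32\log_2(3N)$.

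Suppose we have reached a level $h$ with $2^h\ge4A$. Let $d$ be its distance from $\mathcal B$, so $d\le h$. Add $(Eb_i/a_i)\tilde e_i$ to each $\vartheta_i$, where the constant $\tilde e_i$ is an $O(\log A)$-bit approximation of $e_i$. This reduces the error to at most $1/(4A)$, which already reaches level $h-1$. By Lemmas 6.2 and 6.3, Newton steps can then make the error at most $2^{c-d}$. Thus polynomially many additional gates lower the level by
$$\max(1,\lfloor d-c\rfloor)\ge d/(c+2).$$

Consider the rounds with the same nearest point of $\mathcal B$, lying on the same side of $h$. During these rounds, $d$ changes monotonically, by at least 1 and by a factor of at least $1+1/(c+2)$ per round. So after $O(N^2c\log h_{\max})$ rounds in total, we have $2^h<4A$.

One more correction by short constants gives $\|e\|\le\epsilon$ at scale $E=1$. In this frame, $\hat X$ is at distance less than 1 from the tuple of identity matrices. Hence so is the point of the transformed affine space nearest to that tuple. All blocks of this point are positive definite. Solving the least-squares problem computes the corresponding $x\in\Omega$. □

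Together with Theorem 5.4, this proves completeness. PosSLP reduces to its complement, since an integer $v$ is nonpositive exactly when $1-v$ is positive. So if PosSLP is in NP, then it is in $\mathrm{NP}\cap\mathrm{coNP}$, and $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$. We obtain our main theorem.

**Theorem 6.4.** *For planar trajectories under the discrete Fréchet distance, the subtrajectory-clustering and Fréchet median problems are $\mathrm{NP}^{\mathrm{PosSLP}}$-complete. Hardness holds even on simple instances. Each problem is in NP if and only if PosSLP is in NP.*

## 7 CONCLUSION

We showed that optimal pathlets in the plane can need exponentially many bits, and that the exact problem is complete for NP with a PosSLP oracle. Both lower bounds already hold for a single cluster of packed trajectories. They concern exact solutions and do not affect the approximation guarantees of [1].

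Our instances charge heavily for pathlets and gaps. We do not know how much precision is needed when the weights permit only clusters of bounded size. Our upper bound also uses the convexity of the problem for a fixed discrete correspondence, so it leaves open the exact complexity under the continuous Fréchet distance.
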